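\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\WOP}{\mathcal{WOP}_2}
\newcommand{\PU}{\mathcal P^2_{\mathrm{Unif}}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\allowdisplaybreaks

\title{Graphon mean field game of mutual holding:\\ Nash error bounds for every player, and limits in the cut norm}
\author{Claude}
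\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $N$-player mutual holding game of Djete and Touzi in the network formulation of Cui, Deng and Xiang. The coefficients are bounded and Lipschitz, the volatility is non-degenerate, and the utility is non-decreasing and Lipschitz. For every interaction matrix with entries in $[0,1]$, we construct a strategy profile from which no player can gain more than $O(N^{-p/(2p+2)+\eta})$, for any $\eta>0$, when the initial states have bounded moments of order $p\ge2$. With moments of all orders the bound is $N^{-1/2+o(1)}$. The exponent $1/2$ is optimal among profiles in which each holding depends only on the initial states and on the noises of the two firms concerned. If $p>2$ and the networks converge in the cut norm to a measurable graphon, the limiting flows of marginals are those of graphon equilibria. In this setting, under a level-set condition, we also show that the average Nash error of the bang-bang profile tends to zero. The rate rests on an integral bound for the reciprocal of the density of a diffusion with rough volatility.
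\end{abstract}

\section{Introduction}\label{sec:intro}

In the mutual holding game of Djete and Touzi \cite{DT}, each of $N$ firms receives a random income and may hold equity of the others. In the mean field limit, it is an equilibrium to hold exactly the firms with non-negative drift. Being held halves the volatility of a firm. The equilibrium diffusion coefficient therefore jumps across an interface that depends on the population. A compactness argument in \cite{DT} shows that this bang-bang rule is an approximate Nash equilibrium, without a rate. Default and common noise were added in \cite{DGT} and \cite{BDT}.

Heterogeneous interactions are commonly described by graphons; see \cite{BCW,BHK} for particle systems and \cite{LS} for games. Recently, Djete \cite{D} related finite games to their limits for measurable graphons, with a Lipschitz volatility that does not depend on the strategies. Amini et al.\ \cite{A} obtained approximate equilibria for a large subset of the players in discrete time. These results do not cover mutual holding.

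The closest work is that of Cui, Deng and Xiang \cite{CDX}, who introduced the graphon game of mutual holding. Their Theorem 2.8 states that the \emph{average} Nash error of the bang-bang rule tends to zero. They assume a level-set condition on the drift and a continuous graphon $G$. They also require the step graphon $G^N$ of the network either to be obtained by evaluating $G$ at the labels, or to satisfy $N^2\|G^N-G\|_\square\to0$. This excludes, for instance, Erd\H{o}s--R\'enyi graphs. Their Remarks 2.9--2.11 discuss the obstacles to measurable graphons, to cut-norm convergence, and to uniformity in the labels.

We keep their game and their Lipschitz and ellipticity hypotheses (Assumption \ref{ass:main}), and improve this theorem in two ways.

First, for every interaction matrix with entries in $[0,1]$, we construct a threshold profile whose \emph{largest} Nash error is $O(N^{-p/(2p+2)+\eta})$ for all $\eta>0$, provided the initial states have bounded $p$-th moments (Theorem \ref{thm:rate}). No limiting graphon or level-set condition is needed, and the constant does not depend on the network. The bound is $o(N^{-1/3})$ under the moment assumption of \cite{CDX}, and $N^{-1/2+o(1)}$ when all moments are bounded. The exponent $1/2$ is optimal in a class of local profiles that contains ours (Theorem \ref{thm:lower}). We know of no earlier rate for this game, even with homogeneous interaction.

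Second, we treat cut-norm convergence to any measurable graphon, for $p>2$ (Theorem \ref{thm:limit}). The limiting marginal flows of our profile are those of graphon equilibria. Under a level-set condition, the averaged result of \cite{CDX} for the bang-bang rule also holds in this generality.

Our profile rates each firm by an auxiliary diffusion, which we couple with its equity value as in \cite{Sz}. The main difficulty is to estimate the empirical measure of these diffusions in the quadratic Wasserstein distance. Moment bounds alone give at best $N^{-1/4}$ \cite{FG}. Faster rates require control of the reciprocal of the density \cite{BL}, whereas our volatilities have no modulus of continuity uniform in $N$. We obtain this control from the fact that holdings divide the volatility by at most \emph{two}. The proof is a weighted parabolic version of an argument based on \v{S}ver\'ak's truncated determinants \cite{Sv,FZ}. Varying the truncation level, or the opening of contact paraboloids, was used for sharp elliptic estimates by Lu, Yan, Yu and Zhou \cite{LYYZ} and by Nascimento and Teixeira \cite{NT}. For related Sobolev estimates in one space dimension, see Dong and Li \cite{DL}.

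Section \ref{sec:results} describes the model and states the results. Section \ref{sec:transport} proves the transport estimate, Section \ref{sec:nash} the bounds on the Nash error, and Section \ref{sec:limit} the limit theorem.

\subsection{Notations}

\noindent\textbf{Measures.} Let $I=[0,1]$ and $\cC=C([0,T],\R)$, with supremum norm $\|\cdot\|_T$. We write $\mathcal M^2$ for the finite positive measures on $\R$ with finite second moment. The space $\mathcal P^2(E)$ of square-integrable laws carries the distance $\mathcal W_2$, and $\PU(I\times E)$ consists of those laws on $I\times E$ with uniform first marginal.

\smallskip
\noindent\textbf{Metrics and norms.} For $m\in\mathcal M^2$ of mass $|m|$, let $m^\circ$ be the image of $m/|m|$ under $x\mapsto|m|x$, with $0^\circ=\delta_0$. The metric of \cite{LL} is
\[
\WOP^2(m_1,m_2)=(|m_1|-|m_2|)^2+\mathcal W_2^2(m_1^\circ,m_2^\circ).
\]
For measures of equal mass, $\cT_q(m_1,m_2)$ is the infimum of $\int|x-y|^q$ over their couplings. It is subadditive under sums of pairs of measures, and $\cT_2^{1/2}$ is a metric. If the common mass is at most one, then $\WOP^2\le\cT_2$. Throughout, $N\ge2$ and $|y|_1:=\frac1N\sum_j|y^j|$ for $y\in\R^N$.

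\smallskip
\noindent\textbf{Graphon functions.} A graphon is a Borel map $G:I^2\to[0,1]$; we do not need symmetry. Set
\[
\|G\|_\square=\sup_{S,S'\subset I}\Big|\int_{S\times S'}G\Big|,\qquad [G\mu](u)(\dd x)=\int_IG(u,v)\,\mu(\dd v,\dd x).
\]
The step graphon of a matrix $\xi$ equals $\xi_{ij}$ on $I_i^N\times I_j^N$, where $I^N_1,\dots,I^N_N$ are the consecutive intervals of length $1/N$.

\section{Main results}\label{sec:results}

\subsection{Problem formulation}

The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
The maps $b,\sigma:[0,T]\times\R\times\mathcal M^2\to\R$ are bounded and Borel. They are Lipschitz in $(x,m)$, for the metric $\WOP$, uniformly in $t$. Moreover $\inf\sigma>0$, and $g:\R\to\R$ is non-decreasing and Lipschitz.
\end{assumption}

Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $T$, on the bounds in this assumption, and on their subscripts.

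\subsubsection{$N$-agent game}

Fix $\xi\in[0,1]^{N\times N}$ and put $m^i(\bx)=\frac1N\sum_j\xi_{ij}\delta_{x^j}$. A filtered probability space carries an $N$-dimensional Brownian motion $\mathbf W$ and a square-integrable $\mathcal F_0$-measurable vector $\bX_0$, whose coordinates may be dependent. We write
\[
\mathsf m_p=\frac1N\sum_j\E|X_0^j|^p.
\]
A \emph{profile} is a predictable process $\Gamma=(\gamma^{i,j})$ with values in $[0,1]^{N\times N}$. The equity values solve
\[
\dd X^i_t=\frac1N\sum_j\gamma^{i,j}_t\dd X^j_t-\frac1N\sum_j\gamma^{j,i}_t\dd X^i_t+b^i(t,\bX_t)\dd t+\sigma^i(t,\bX_t)\dd W^i_t,
\]
where $(b^i,\sigma^i)(t,\bx)=(b,\sigma)(t,x^i,m^i(\bx))$. Let $D(\Gamma)$ be diagonal with entries $1+\frac1N\sum_k\gamma^{k,i}$, and let $M(\Gamma)=D(\Gamma)-\Gamma/N$. This matrix is invertible (Lemma \ref{lem:matrix}), so $\bX$ has drift and diffusion coefficients
\[
B(t,\Gamma,\bx)=M(\Gamma)^{-1}(b^i(t,\bx))_i,\qquad \Sigma(t,\Gamma,\bx)=M(\Gamma)^{-1}\mathrm{diag}(\sigma^i(t,\bx))_i .
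\]
The reward of player $i$ is $J_i(\Gamma)=\E g(X^i_T)$.

\subsubsection{Deviating player}

We use the definition of \cite{DT,CDX}. For a predictable $[0,1]^N$-valued process $\beta$, let $\Gamma'=\Gamma^{-i}(\beta)$ be $\Gamma$ with its $i$-th row replaced by $\beta$. Put
\begin{equation}\label{eq:psi}
\psi_t=\frac{B^i(t,\Gamma'_t,\bX_t)-B^i(t,\Gamma_t,\bX_t)}{\Sigma^{i,i}(t,\Gamma'_t,\bX_t)},\qquad Z_t=\exp\Big(\int_0^t\psi_s\dd W^i_s-\frac12\int_0^t\psi_s^2\dd s\Big).
\end{equation}
With $\mathbf e_i$ the $i$-th basis vector, $\widehat{\mathbf W}=\mathbf W-\mathbf e_i\int_0^\cdot\psi_s\dd s$ is a Brownian motion under $\PP'=Z_T\PP$. Let $\bX'$ solve
\[
\dd\bX'_t=B(t,\Gamma'_t,\bX'_t)\dd t+\Sigma(t,\Gamma'_t,\bX'_t)\dd\widehat{\mathbf W}_t,\qquad\bX'_0=\bX_0 .
\]
The reward of the deviation and the Nash error of player $i$ are
\[
J_i(\Gamma^{-i}(\beta))=\E^{\PP'}g(X'^{\,i}_T),\qquad\epsilon^i(\Gamma)=\sup_\beta J_i(\Gamma^{-i}(\beta))-J_i(\Gamma)\ge0 .
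\]

\subsubsection{Graphon mean field game formulation}

For $\mu\in\PU(I\times\cC)$, let $\mu_t$ be the law of $(U,X_t)$ under $\mu$, and put $(b^\mu,\sigma^\mu)(t,u,x)=(b,\sigma)(t,x,[G\mu_t](u))$. A strategy is a Borel map $\pi:[0,T]\times(I\times\R)^2\to[0,1]$. The pair $(\pi,\mu)$ is a \emph{$G$-equilibrium} if two conditions hold. First, $\mu$ is the law of a weak solution $(U,X)$ of the SDE whose coefficients satisfy, for $y=(u,x)$,
\begin{equation}\label{eq:consistent}
B^\mu(t,y)=\frac{b^\mu(t,y)+\int\pi(t,y,\cdot)B^\mu(t,\cdot)\dd\mu_t}{1+\int\pi(t,\cdot,y)\dd\mu_t},\qquad
\Sigma^\mu(t,y)=\frac{\sigma^\mu(t,y)}{1+\int\pi(t,\cdot,y)\dd\mu_t}.
\end{equation}
Second, for no strategy $\beta$ is $\E g(X_T)$ increased by the Girsanov transformation with kernel
\begin{equation}\label{eq:kernel}
\sigma^\mu(t,U,X_t)^{-1}\int(\beta-\pi)(t,U,X_t,\cdot)B^\mu(t,\cdot)\dd\mu_t .
\end{equation}

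For a bounded random variable $\varphi$, the map $c\mapsto\frac12\E(\varphi+c)^+$ is a $\frac12$-contraction. Its fixed point $c$ lies in $[0,\sup\varphi^+]$, and
\begin{equation}\label{eq:contract}
|c'-c|\le2\,\big|c'-\tfrac12\E(\varphi+c')^+\big|\qquad\text{for all }c'\in\R .
\end{equation}
Let $c(t,\mu_t)$ be the fixed point for $\varphi=b^\mu(t,U,X_t)$, and set
\[
\zeta^\mu=b^\mu+c(t,\mu_t),\qquad\Theta(y)=\tfrac12y^+-y^- .
\]
The equilibrium equation of \cite{CDX} is
\begin{equation}\label{eq:mkv}
\dd X_t=\Theta(\zeta^\mu(t,U,X_t))\dd t+\frac{\sigma^\mu(t,U,X_t)}{1+\one_{\{\zeta^\mu(t,U,X_t)\ge0\}}}\dd W_t,\qquad\mu=\mathcal L(U,X).
\end{equation}

\subsection{Construction of approximate Nash equilibrium}

Let $h_N(y)=1\wedge(1+Ny)^+$. For deterministic $\bX_0=\bx$, consider the independent processes
\begin{equation}\label{eq:Y}
\dd Y^j_t=\Theta(\zeta^j_t)\dd t+\frac{\sigma(t,Y^j_t,\bar m^j_t)}{1+h_N(\zeta^j_t)}\dd W^j_t,\qquad Y_0^j=x^j,
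\end{equation}
where
\[
\zeta^j_t=b(t,Y^j_t,\bar m^j_t)+\bar c_t,\qquad\bar m^j_t=\frac1N\sum_k\xi_{jk}\mathcal L(Y^k_t),\qquad\bar c_t=\frac1{2N}\sum_k\E(\zeta_t^k)^+ .
\]
By \eqref{eq:contract}, $\bar c_t$ is a $\mathcal W_2$-Lipschitz function of the laws of the $Y_t^k$. Hence \eqref{eq:Y} is a McKean--Vlasov system with Lipschitz coefficients. It has a unique strong solution, which depends continuously on $\bx$. For random $\bX_0$, we use $\bar m^j$ and $\bar c$ computed at $\bx=\bX_0$. Our profile $\Pi^N$ is
\[
\gamma^{i,j}_t=\pi^j_t:=h_N(\zeta^j_t).
\]

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass:main} hold, let $N\ge2$, and let $\xi\in[0,1]^{N\times N}$ be arbitrary.
\begin{itemize}
\item[\textup{(i)}] For all $p\ge2$ and $\eta>0$,
\[
\max_{1\le i\le N}\epsilon^i(\Pi^N)\le C_\eta(1+\mathsf m_p)^{1/2}\,N^{-\frac p{2(p+1)}+\eta}.
\]
\item[\textup{(ii)}] Suppose also that $b$ and $\sigma$ are $\ell$-Lipschitz in $m$ for $\cT_1$, between measures of the same mass. Then, for all $p>2$,
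\[
\max_{1\le i\le N}\epsilon^i(\Pi^N)\le C_{p,\ell}(1+\mathsf m_p)^{1/2}N^{-1/2}.
\]
\end{itemize}
\end{theorem}

Call a profile \emph{local} if each $\gamma^{i,j}$ is predictable for the filtration generated by $(\bX_0,W^i,W^j)$. The profile $\Pi^N$ is local. The following example satisfies the hypotheses of both parts of Theorem \ref{thm:rate}.

\begin{theorem}\label{thm:lower}
Let $\xi_{ij}=1$, $\bX_0=0$, $\sigma=1$, $g(x)=x$ and $b(t,x,m)=\phi(\int y\,m(\dd y))$, where $\phi(y)=\max(-1,\min(y,1))$. There are $\kappa>0$ and $N_0$, depending only on $T$, such that for $N\ge N_0$ every local profile $\Gamma$ satisfies
\[
\frac1N\sum_i\epsilon^i(\Gamma)\ge\kappa N^{-1/2}.
\]
\end{theorem}

\begin{remark}
In \cite{CDX} the labels enter the game only through $\xi$ and the initial laws. Under their Assumption 2.7, the bounds of Theorem \ref{thm:rate} are therefore uniform in the labels. These bounds concern $\Pi^N$; we claim no rate for the bang-bang profile. We do not know whether the factor $N^\eta$, or the loss for finite $p$, is necessary in (i). Theorem \ref{thm:lower} says nothing about non-local profiles.
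\end{remark}

\subsection{Propagation of chaos}

Now let $\xi=\xi^N$, with step graphon $G^N$. For arbitrary labels $u^j\in I_j^N$, put $\mu^N=\frac1N\sum_j\delta_{(u^j,X^j)}$.

To define the bang-bang profile $\widehat\Pi^N$, take a second matrix $\hat\xi^N\in[0,1]^{N\times N}$, with step graphon $\widehat G^N$ and neighborhood measures $\hat m^j(\bx)$. Set
\[
\gamma^{i,j}_t=\pi^j_t:=\one_{\{\zeta^j_t\ge0\}},\qquad\zeta_t^j=b(t,X^j_t,\hat m^j(\bX_t))+\hat c_t,\qquad\hat c_t=\frac1{2N}\sum_k(\zeta^k_t)^+ .
\]
The resulting SDE has a weak solution by \cite[Theorem 2.6.1]{K}, and we fix any one. One may take $\hat\xi^N=\xi^N$. The profile of \cite{CDX} is the case $\hat\xi^N_{ij}=G(u^i,u^j)$ with $G$ continuous.

Let $\mathcal Z=\R\times\mathcal M^2\times[0,\sup b^+]$, with the sum metric, and define
\[
O_t=\{(x,m,c)\in\mathcal Z:b(t,x,m)+c<0\},\qquad z^\mu(t,u,x)=\big(x,[G\mu_t](u),c(t,\mu_t)\big).
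\]

\begin{assumption}\label{ass:level}
For every $\mu\in\PU(I\times\cC)$, we have $z^\mu(t,u,x)\notin\partial O_t$ for a.e.\ $(t,u,x)$.
\end{assumption}

This says that the indicator of $\{b+c\ge0\}$ is continuous at almost every point along each flow. It holds if $b\ge0$, if $b<0$, or if all level sets of all the maps $b(t,\cdot,m)$ are null.

\begin{theorem}\label{thm:limit}
Let Assumption \ref{ass:main} hold. Suppose that $\|G^N-G\|_\square\to0$ for a measurable graphon $G$, and that $\sup_N\mathsf m_p<\infty$ for some $p>2$.
\begin{itemize}
\item[\textup{(i)}] Under $\Pi^N$, the random measures $\mu^N$ are tight in $\mathcal P^2(I\times\cC)$. For any subsequential limit in law $\mu$, almost surely $(\mu_t)_{t\le T}$ is the flow of marginals of a $G$-equilibrium.
\item[\textup{(ii)}] Let Assumption \ref{ass:level} also hold, and let $\|\widehat G^N-G\|_\square\to0$. Under either $\Pi^N$ or $\widehat\Pi^N$, the $\mu^N$ are tight. Every limit is almost surely the law of a weak solution of \eqref{eq:mkv}, and forms a $G$-equilibrium with $\pi(t,y,y')=\one_{\{\zeta^\mu(t,y')\ge0\}}$. Moreover,
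\[
\frac1N\sum_i\epsilon^i(\widehat\Pi^N)\longrightarrow0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Given $\mu_0$ with uniform first marginal and a finite moment of order $p>2$, let $\xi^N=\hat\xi^N$ consist of the block averages of $G$. Take independent $X_0^j$ with laws $N\mu_0(I^N_j\times\cdot)$. Then $\mu_0^N\to\mu_0$ in probability, so under Assumption \ref{ass:level} part (ii) also extends \cite[Theorem 2.5]{CDX} to measurable $G$. We do not represent the limit law of a deviating player by a feedback strategy, as is done in \cite[Theorem 2.8(i)]{CDX}. A comparison argument replaces that step.
\end{remark}

\begin{remark}
Assumption \ref{ass:level} is the level-set condition of \cite[Assumption 2.3]{CDX} in the form in which their proofs use it. As printed there, the exceptional times may depend on the measure and the threshold, and this is not sufficient. Take $G=1$, $\sigma=1$, $X_0=0$ and $b(t,x,m)=\tanh(\mathrm{sd}(m^\circ)-\sqrt{t/2})$, where sd is the standard deviation. For fixed $(m,c)$, the function $b+c$ vanishes for at most one $t$. For a solution of \eqref{eq:mkv}, $v(t)=\mathrm{Var}(X_t)-t/2$ would satisfy $v'=-\frac14$ on $\{v\ge0\}$ and $v'=\frac12$ on $\{v<0\}$. Then $(v^2)'\le0$ and $v(0)=0$, so $v=0$, a contradiction.
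\end{remark}

\section{A transport estimate for rough diffusions}\label{sec:transport}

Fix $\Lambda\ge1$ and $\eta>0$. In this section constants depend only on $(\Lambda,T,\eta)$. We consider diffusions
\begin{equation}\label{eq:class}
\dd Y_t=B(t,Y_t)\dd t+\sqrt{2a(t,Y_t)}\,\dd W_t,\qquad|B|\le\Lambda,\qquad\tfrac12\le a/\bar a\le2,
\end{equation}
where $\Lambda^{-1}\le\bar a\le\Lambda$ and $\bar a(t,\cdot)$ is $\Lambda$-Lipschitz. All coefficients are Borel. The maps $a$ and $B$ are Lipschitz in $x$ uniformly in $t$, but their Lipschitz constants will not enter the estimates.

\begin{proposition}\label{prop:transport}
Let $Y^1,\dots,Y^N$ be independent diffusions of the form \eqref{eq:class}, each with its own $(B,a,\bar a)$, started at points $x^j$. Let $K$ be the number of distinct integers $\lfloor x^j\rfloor$. For all $\xi_j\in[0,1]$,
\[
\E\int_0^T\cT_2\Big(\frac1N\sum_j\xi_j\delta_{Y^j_t},\frac1N\sum_j\xi_j\mathcal L(Y^j_t)\Big)\dd t\le CKN^{-1+\eta}.
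\]
\end{proposition}

Mollifying $B,a,\bar a$ in $(t,x)$ with the same kernel preserves the hypotheses, and the solutions converge in $L^2$. We may therefore assume that these maps are smooth with bounded derivatives. The distribution function $F(t,x)$ of $Y_t$ is then smooth for $t>0$. We write $\rho=F_x$ and $H=F\wedge(1-F)$.

\subsection{Technical lemmas}

In both lemmas $B=0$, so that $F_t=(a\rho)_x$. By translation we take $Y_0=0$.

\begin{lemma}\label{lem:density}
For $\tau\le T$ and $1/N\le\delta\le1/2$,
\[
\int_0^\tau\int_{\{H\ge\delta\}}\frac{\dd x\,\dd t}{\rho+1/N}\le\frac{C\tau\log^2N}\delta .
\]
\end{lemma}

\begin{proof}
Step 1: A reference solution. Mollify $\bar a$ in $x$, at a scale depending only on $\Lambda$, to obtain $\hat a$ with
\[
\tfrac25\le a/\hat a\le\tfrac52,\qquad|\hat a_x|+|\hat a_{xx}|\le C .
\]
Let $\chi$ solve $\chi_t=(\hat a\chi_x)_x$ with $\chi(0,x)=x$ and $\chi-x$ bounded. Then $\hat\rho=\chi_x$ solves $\hat\rho_t=(\hat a\hat\rho)_{xx}$ with $\hat\rho(0,\cdot)=1$. The maximum principle gives $|\chi-x|\le C$ and $C^{-1}\le\hat\rho\le C$. Put
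\[
P=\frac\rho{\hat\rho},\qquad Q=\frac{a\rho}{\hat a\hat\rho},\qquad k_\theta=(\theta-P)(\theta-Q)\one_{\{\theta>P\wedge Q\}}.
\]
Since $P\vee Q\le\frac52(P\wedge Q)$, we have $|k_\theta|\le2\theta^2$.

Choose $L=C\sqrt{\log N}\ge1$ so that $\PP(|Y_t|\ge L)<1/(4N)$ and $|\chi|\le2L$ on $[0,T]\times[-L,L]$. Put $\theta_0=\delta/(8L)$. Let $\omega$ be smooth, with $\one_{[\delta,1-\delta]}\le\omega\le\one_{[\delta/2,1-\delta/2]}$ and $|\omega'|\le4/\delta$.

\smallskip
Step 2: An inequality at a fixed level. For $0<\theta\le\theta_0$, set $w=F-\theta\chi$ and $f=\hat a\hat\rho\,(Q-\theta)$. Then $w_x=\hat\rho\,(P-\theta)$ and $w_t=f_x$. We claim that
\begin{equation}\label{eq:level}
\int_0^\tau\int_{-L}^L\omega(w)\,\hat a\hat\rho^2\,k_\theta\,\dd x\,\dd t\le0 .
\end{equation}
For $y\in[\delta/2,1-\delta/2]$ we have $w(t,-L)<y<w(t,L)$. Define
\[
A_y(t)=\int_{-L}^L(y-w)^+\dd x,\qquad S_y(t)=\max_{|z|\le L}\int_{-L}^z(y-w)\dd x .
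\]
Clearly $A_y\ge S_y$. Equality holds at $t=0$, because $y-w(0,x)$ is positive for $x<0$ and negative for $x>0$. Both functions are continuous on $[0,T]$ and locally Lipschitz on $(0,T]$.

With $\Omega(s)=\int_s^\infty\omega$, integration by parts gives
\begin{equation}\label{eq:A}
\frac{\dd}{\dd t}\int\omega(y)A_y\dd y=-\int_{-L}^L\Omega(w)f_x\dd x=\|\omega\|_{L^1}f(t,-L)-\int_{-L}^L\omega(w)w_xf\dd x .
\end{equation}
A maximizer $z$ in $S_y(t)$ is interior, so $w(t,z)=y$ and $w_x(t,z)\ge0$. Wherever $S_y$ is differentiable, $S_y'(t)=f(t,-L)-f(t,z)$. Hence
\[
S'_y(t)\ge f(t,-L)-\sum_{|z|\le L:\ w(t,z)=y,\ w_x(t,z)\ge0}f^+(t,z).
\]
By the one-dimensional area formula, for a.e.\ $t$,
\begin{equation}\label{eq:S}
\int\omega(y)S'_y(t)\dd y\ge\|\omega\|_{L^1}f(t,-L)-\int_{-L}^L\omega(w)w_x^+f^+\dd x .
\end{equation}
Now $w_xf-w_x^+f^+=\hat a\hat\rho^2k_\theta$, which is bounded. Subtract \eqref{eq:S} from \eqref{eq:A} and integrate in time. Since $A_y-S_y$ is non-negative and starts at zero, \eqref{eq:level} follows.

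\smallskip
Step 3: Integration over the levels. We have $|\omega(F)-\omega(w)|\le\theta/\theta_0$. Using \eqref{eq:level} for $\theta\le\theta_0$, and only $|k_\theta|\le2\theta^2$ for $\theta>\theta_0$, we get
\[
\int_0^\tau\int_{-L}^L\omega(F)\,\hat a\hat\rho^2k_\theta\,\dd x\,\dd t\le C\tau L\theta^2\min(1,\theta/\theta_0)\qquad\text{for all }\theta>0 .
\]
Multiply by $\theta^{-4}$ and integrate over $\theta\ge\theta_0/N$. The right side becomes at most
\[
C\tau L\theta_0^{-1}(1+\log N)\le C\tau\delta^{-1}\log^2N .
\]
On the left we apply Fubini's theorem. At a fixed $(t,x)$, put $s=(\theta_0/N)\vee(P\wedge Q)$, $u=(P\wedge Q)/s$ and $v=(P\vee Q)/s$. Then $0\le u\le1$ and $v\le\frac52u$, so
\[
\int_{\theta_0/N}^\infty\frac{k_\theta}{\theta^4}\dd\theta=\frac1s\Big(1-\frac{u+v}2+\frac{uv}3\Big)\ge\frac1s\Big(1-\frac74u+\frac56u^2\Big)\ge\frac1{12s}.
\]
Finally, $s\le C(\rho+1/N)$, and on $\{H\ge\delta\}$ we have $|x|\le L$ and $\omega(F)=1$.
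\end{proof}

At $u=1$, the first bracket in the last display equals $(3-v)/6$. This is where we use that the factor $2$ in \eqref{eq:class} is smaller than $3$.

The next lemma says that the tails vary slowly. It selects a doubling scale, as in proofs of backward Harnack inequalities \cite{FS}.

\begin{lemma}\label{lem:slow}
There is $\kappa\in(0,1)$ with the following property. If $t\in(0,T]$, $H(t,x)\ge1/N$ and $r=\frac12N^{-\eta}\sqrt t$, then $H(t',x')\ge\kappa H(t,x)$ whenever $t'\le T$, $|t'-t|\le r^2$ and $|x'-x|\le r$.
\end{lemma}

\begin{proof}
By reflection it suffices to prove the inequality for $F$. Let $k=1/\eta$ and
\[
F^*(R)=\sup\{F(t',x+R):t'\in[0,T],\ |t'-t|\le R^2\}.
\]
Choose $R\ge r$ at which $R^{-k}F^*(R)$ is at least its value at $r$, and at least half its supremum over $[r,\infty)$. Since $F^*(r)\ge1/N$ and $F^*\le1$, we get $R\le rN^\eta=\sqrt t/2$. Also $F^*(nR)\le2n^kF^*(R)$ for $n\ge1$.

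Put $s=t-2R^2>0$ and let $|t'-t|\le R^2$, so that $R^2\le t'-s\le3R^2$. Decompose according to the position of $Y_s$ and use the exponential martingale inequality. For an integer $\lambda\ge2$,
\[
F(t',x+R)\le F(s,x+\lambda R)+F^*(R)\sum_{n\ge\lambda}2(n+1)^ke^{-(n-1)^2/C}.
\]
Fix $\lambda$ so that the sum is at most $\frac12$. Taking the supremum over $t'$ gives
\[
F(s,x+\lambda R)\ge\tfrac12F^*(R)\ge\tfrac12F(t,x).
\]

Given $\mathcal F_s$, the event $\{Y_{t'}-Y_s\le-(\lambda+1)R\}$ has probability at least a constant $2\kappa>0$. Indeed, after adding a drift $-(\lambda+C)/R$ on $[s,t']$, it has probability at least $\frac12$ by Chebyshev's inequality. The corresponding Girsanov density has bounded second moment, so the claim follows from Cauchy--Schwarz. Thus $F(t',x')\ge F(t',x-R)\ge\kappa F(t,x)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:transport}}

By subadditivity of $\cT_2$ and translation, it suffices to treat the case in which all indices with $\xi_j>0$ have $x^j\in[0,1]$. The sums below run over these indices. Write $\rho_j,H_j$ for the functions associated with $Y^j$, now with its drift.

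\smallskip
\noindent Step 1: Reduction to densities. Let $m,m'$ have equal mass on $[-L,L]$, with distribution functions $F_m,F_{m'}$, and let $m'$ have a density $\rho'$ bounded away from zero. We use the known inequality (see \cite{BL,P})
\begin{equation}\label{eq:peyre}
\cT_2(m,m')\le4\int_{-L}^L\frac{(F_m-F_{m'})^2}{\rho'}\dd x .
\end{equation}
It follows from the Benamou--Brenier formula along the path $(1-s)^2m'+(1-(1-s)^2)m$.

Choose $L=C\sqrt{\log N}\ge1$ with $\PP(|Y^j_t|>L)\le N^{-2}$. Fix $t$. Independently for each $j$, replace $Y_t^j$ by a uniform point of $[-L,L]$ if $|Y^j_t|>L$ or if an independent event of probability $1/N$ occurs. The resulting variable $\tilde Y^j$ satisfies
\[
\E|\tilde Y^j-Y^j_t|^2\le CL^2/N,\qquad\mathrm{Var}\big(\one_{\{\tilde Y^j\le x\}}\big)\le H_j+2/N .
\]
Its density on $[-L,L]$ is at least $(\rho_j+1/N)/(2L)$. By the triangle inequality, \eqref{eq:peyre} and independence, the expected cost at time $t$ is at most
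\begin{equation}\label{eq:ratio}
\frac{CL^2}N+\frac{CL}N\int_{-L}^L\Xi(t,x)\dd x,\qquad\Xi=\frac{\sum_j\xi_j(H_j+1/N)}{\sum_j\xi_j(\rho_j+1/N)}.
\end{equation}

\smallskip
\noindent Step 2: One diffusion on one rectangle. For $\tau=2^{-n}T$, $n\ge0$, put $r=\frac13N^{-\eta}\sqrt\tau$. Cut $(\tau/2,\tau]\times[-L,L]$ into at most $CL\tau^{-1/2}N^{3\eta}$ rectangles of duration at most $r^2$ and width at most $r$. For such a rectangle $\mathcal R$, let $H_j^*=\sup_{\mathcal R}H_j+1/N$. We claim that
\begin{equation}\label{eq:rect}
\int_{\mathcal R}\frac{H_j^*}{\rho_j+1/N}\le C\tau N^{2\eta}\log^2N .
\end{equation}
Drop the index $j$, and use a superscript $0$ for the diffusion without drift. First,
\begin{equation}\label{eq:rect0}
\int_{\mathcal R}\frac{H^{0,*}}{\rho^0+1/N}\le C\tau\log^2N .
\end{equation}
Indeed, put $\delta=\kappa\sup_{\mathcal R}H^0$. If $\delta\le1/N$, the integrand is bounded. Otherwise $H^0\ge\delta$ on $\mathcal R$ by Lemma \ref{lem:slow}, and Lemma \ref{lem:density} applies.

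The Girsanov density between the two laws has bounded moments of every positive and negative order. Under either law it therefore lies in $[N^{-\eta},N^\eta]$, except with probability $CN^{-2}$. Consequently $H^*\le CN^\eta H^{0,*}$, and $e=(\rho^0-N^\eta\rho)^+$ satisfies $\int e(t,x)\dd x\le CN^{-2}$. Since
\[
\frac1{\rho+1/N}\le\frac{N^\eta}{N^\eta\rho+1/N}\le N^\eta\Big(\frac1{\rho^0+1/N}+N^2e\Big),
\]
\eqref{eq:rect} follows from \eqref{eq:rect0}.

\smallskip
\noindent Step 3: Summation. On $\mathcal R$, Cauchy--Schwarz gives
\[
\Xi\le\frac{\sum_j\xi_jH_j^*}{\sum_j\xi_j(\rho_j+1/N)}\le\sum_j\frac{\xi_jH^*_j}{\sum_l\xi_lH^*_l}\cdot\frac{H^*_j}{\rho_j+1/N}.
\]
The weights in the last sum are constant on $\mathcal R$ and add up to one. So $\int_{\mathcal R}\Xi$ obeys the bound \eqref{eq:rect}. Sum over the rectangles and over $\tau$, using $\sum\tau^{1/2}\le C$. The time integral of \eqref{eq:ratio} is then at most $CN^{-1+5\eta}\log^3N$. Replacing $\eta$ by $\eta/6$ completes the proof.\qed

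\section{Proofs of Theorems \ref{thm:rate} and \ref{thm:lower}}\label{sec:nash}

\subsection{Technical lemmas}

The first two lemmas are close to \cite[Section 7]{DT} and \cite[Lemmas 4.1 and 4.2]{CDX}. We prove them in the form needed for fractional holdings.

\begin{lemma}\label{lem:matrix}
For $\Gamma\in[0,1]^{N\times N}$, the matrix $M=M(\Gamma)$ is invertible, its columns sum to one, and the entries of $M^{-1}-D^{-1}$ lie in $[0,2/N]$.
\end{lemma}

\begin{proof}
The column sums are immediate. The matrix $R=\Gamma D^{-1}/N$ has entries in $[0,1/N]$ and column sums at most $\frac12$. Thus the entries of $R^n$ lie in $[0,2^{1-n}/N]$ for $n\ge1$, and $M^{-1}=D^{-1}\sum_{n\ge0}R^n$.
\end{proof}

In particular, $|(M^{-1}y)^k|\le|y^k|+2|y|_1$ and $\Sigma^{k,k}\ge\frac12\inf\sigma$. Hence the $B^k$ and the kernel $\psi$ in \eqref{eq:psi} are bounded by $C$, and $Z$ has bounded moments of all orders. Since $\WOP^2(m^k(\bx),m^k(\mathbf y))\le\frac1N\sum_j|x^j-y^j|^2$, we also have, for fixed $(t,\Gamma)$,
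\begin{equation}\label{eq:lip}
|B^k(\bx)-B^k(\mathbf y)|^2+\sum_q|\Sigma^{k,q}(\bx)-\Sigma^{k,q}(\mathbf y)|^2\le C\Big(|x^k-y^k|^2+\frac1N\sum_j|x^j-y^j|^2\Big).
\end{equation}

In the next two lemmas $\gamma^{i,j}=\pi^j$, so that $D_{jj}=1+\pi^j$. We write $B^j_t=B^j(t,\Gamma_t,\bX_t)$ and define the instantaneous regret
\[
r_t=\frac1N\sum_j\big[(B^j_t)^+-\pi^j_tB^j_t\big]\ge0 .
\]

\begin{lemma}\label{lem:dev}
For every player $i$ and every deviation $\beta$,
\[
\psi_t\le C(r_t+1/N),\qquad\big|J_i(\Gamma^{-i}(\beta))-\E[Z_Tg(X^i_T)]\big|\le CN^{-1/2}.
\]
\end{lemma}

\begin{proof}
Primes refer to $\Gamma'$, with coefficients evaluated at $\bX_t$. Since $D'-D=O(1/N)$, Lemma \ref{lem:matrix} shows that all entries of $\Sigma'-\Sigma$ are $O(1/N)$. From $MB=M'B'$ we get, coordinatewise,
\[
M(B'-B)=(M-M')B'=s\,\mathbf e_i+O(1/N),\qquad s=\frac1N\sum_j(\beta^j-\pi^j)B'^{\,j}.
\]
Hence $B'^{\,k}-B^k=\one_{\{k=i\}}s/(1+\pi^i)+O(1/N)$. It follows that
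\[
s=\frac1N\sum_j(\beta^j-\pi^j)B^j+O(1/N)\le r_t+C/N,
\]
which gives the bound on $\psi$.

Under $\PP$, the drift of $X'^{\,k}$ is $B^k(t,\Gamma_t',\cdot)-\Sigma^{k,i}(t,\Gamma'_t,\cdot)\psi_t$, evaluated at $\bX'_t$. Evaluated at $\bX_t$ instead, this expression equals $B^i_t$ if $k=i$, and $B^k_t+O(1/N)$ otherwise. Also $\sum_q|\Sigma'^{\,k,q}-\Sigma^{k,q}|^2\le C/N$. By \eqref{eq:lip} and the inequalities of Doob and Gronwall, $\max_k\E\|X'^{\,k}-X^k\|_T^2\le C/N$. We conclude by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:signal}
Suppose that, at a given time, $\one_{\{\zeta^j\ge0\}}\le\pi^j\le h_N(\zeta^j)$ with $\zeta^j=\tilde b^j+\tilde c$, for some $\tilde b\in\R^N$ and $\tilde c\in\R$. Write $b^j=b^j(t,\bX_t)$ and
\[
\mathcal E_t=|b-\tilde b|_1+\Big|\tilde c-\frac1{2N}\sum_j(\zeta^j)^+\Big|+\frac1N .
\]
Then $|B^j_t-\Theta(\zeta^j)|\le|b^j-\tilde b^j|+C\mathcal E_t$ and $r_t\le C\mathcal E_t$.
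\end{lemma}

\begin{proof}
We have $|\pi^j\Theta(\zeta^j)-\frac12(\zeta^j)^+|\le1/N$ and $\Theta(y)+\frac12y^+=y$. Thus
\[
(M\Theta(\zeta))^j=(1+\pi^j)\Theta(\zeta^j)-\frac1N\sum_k\pi^k\Theta(\zeta^k)=\tilde b^j+O(\mathcal E_t).
\]
Applying $M^{-1}$ gives the first bound. The second follows because $y\mapsto y^+-\pi^jy$ is $1$-Lipschitz and is at most $1/N$ at $y=\Theta(\zeta^j)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

Define
\[
e^j_t=\sup_y\big|(b,\sigma)(t,y,m^j(\mathbf Y_t))-(b,\sigma)(t,y,\bar m^j_t)\big|,\qquad\Delta^2=\frac1N+\max_j\E\int_0^T(e^j_t)^2\dd t .
\]

\noindent Step 1: Coupling. Apply Lemma \ref{lem:signal} with $\tilde b^j=b(t,Y^j_t,\bar m^j_t)$ and $\tilde c=\bar c_t$. Given $\bX_0$, the $\zeta^j_t$ are independent and bounded, so the middle term of $\mathcal E_t$ has second moment at most $C/N$. Moreover,
\[
\big|(b^j,\sigma^j)(t,\bX_t)-(b,\sigma)(t,Y^j_t,\bar m^j_t)\big|^2\le C\Big(|X^j_t-Y^j_t|^2+\frac1N\sum_k|X^k_t-Y^k_t|^2+(e^j_t)^2\Big).
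\]
This controls the difference of the drifts of $X^j$ and $Y^j$. It also controls the difference of their diffusion coefficients, because
\begin{equation}\label{eq:Sigma}
\Sigma^{j,q}=\one_{\{q=j\}}\frac{\sigma^j(t,\bX_t)}{1+\pi^j_t}+O(1/N),
\end{equation}
and the denominator is the same process as in \eqref{eq:Y}. In particular, the Lipschitz constant of $h_N$ is not used. The inequalities of Doob and Gronwall give
\begin{equation}\label{eq:coupling}
\max_j\E\|X^j-Y^j\|_T^2+\E\int_0^T\mathcal E_t^2\dd t\le C\Delta^2 .
\end{equation}

\noindent Step 2: Comparison. Fix $i$ and $\beta$. By Lemma \ref{lem:dev} and \eqref{eq:coupling},
\begin{equation}\label{eq:gain}
J_i((\Pi^N)^{-i}(\beta))-J_i(\Pi^N)\le\E^{\PP'}g(Y^i_T)-\E g(Y^i_T)+C\Delta .
\end{equation}
Write \eqref{eq:Y} as $\dd Y^i=\bar B(t,Y^i)\dd t+\bar\Sigma(t,Y^i)\dd W^i$. These coefficients are random only through $\bX_0$. Under $\PP'$,
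\[
\dd Y^i_t=\big(\bar B(t,Y^i_t)+\bar\Sigma(t,Y^i_t)\psi_t\big)\dd t+\bar\Sigma(t,Y^i_t)\dd\widehat W^i_t .
\]
Let $\widehat Y$ solve this equation without the term containing $\psi$, starting from $X_0^i$. Since $\PP'=\PP$ on $\mathcal F_0$, its law under $\PP'$ is the law of $Y^i$ under $\PP$.

As $\bar\Sigma$ is Lipschitz in space, $Y^i-\widehat Y$ has zero local time at $0$ \cite[Chapter IX, \S3]{RY}. The Lipschitz constant of $\bar B$ is at most that of $b$. Tanaka's formula and Gronwall's inequality therefore give
\[
\E^{\PP'}(Y^i_T-\widehat Y_T)^+\le C\,\E^{\PP'}\int_0^T\psi^+_t\dd t\le C\Delta .
\]
The last step uses Lemmas \ref{lem:dev} and \ref{lem:signal}, Cauchy--Schwarz and \eqref{eq:coupling}. Since $g(y)\le g(y')+C(y-y')^+$, inequality \eqref{eq:gain} yields
\begin{equation}\label{eq:eps}
\max_i\epsilon^i(\Pi^N)\le C\Delta .
\end{equation}

\noindent Step 3: The size of $\Delta$. Given $\bX_0$, each $Y^k$ is of the form \eqref{eq:class}, with $\bar a(t,y)=\frac14\sigma(t,y,\bar m^k_t)^2$ and $\Lambda=C$. Indeed, $a/\bar a=2/(1+h_N)^2\in[\frac12,2]$. Let $K$ be the number of distinct integers $\lfloor X^k_0\rfloor$. With $R=N^{1/(p+1)}$,
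\[
\E K\le2R+2+N\mathsf m_pR^{-p}\le(4+\mathsf m_p)N^{1/(p+1)}.
\]
Proposition \ref{prop:transport}, applied to each row of $\xi$, gives
\begin{equation}\label{eq:emp}
\max_j\E\int_0^T\WOP^2(m^j(\mathbf Y_t),\bar m^j_t)\dd t\le C_\eta(1+\mathsf m_p)N^{-\frac p{p+1}+\eta}.
\end{equation}
Together with \eqref{eq:eps}, this proves (i).

For (ii), recall that $\cT_1$ is the $L^1$ distance between distribution functions. By Minkowski's inequality and conditional independence,
\[
\|e^j_t\|_{L^2}\le\frac{C_\ell}{\sqrt N}\int_\R\Big(\frac1N\sum_k\PP(|Y^k_t|\ge|x|)\Big)^{1/2}\dd x\le\frac{C_{p,\ell}(1+\mathsf m_p)^{1/2}}{\sqrt N},
\]
where we used Markov's inequality and $p>2$. Now apply \eqref{eq:eps}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

All error terms below are uniform in $i$ and $\Gamma$. The columns of $M$ sum to one, so $\bar X=\frac1N\sum_kX^k$ solves
\[
\dd\bar X_t=\phi(\bar X_t)\dd t+\frac1N\sum_k\dd W^k_t
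\]
for every profile. Its law is symmetric, and hence $\sum_iJ_i(\Gamma)=0$. It suffices to find, for each $i$, a deviation with reward at least $\kappa N^{-1/2}$.

Take $\beta^j_t=\beta_t:=\one_{\{\bar X_t>0\}}$ for all $j$. The mean $\bar X'$ of $\bX'$ solves the same equation with the additional drift $-\psi/N$, so $|\bar X'-\bar X|\le C/N$. Under $\PP'$, the drift of $\bX'$ is $\phi(\bar X')z$, where $M'z=(1,\dots,1)^\top$. Summing the rows gives $\sum_kz^k=N$. The $i$-th row then gives $z^i=(1+\beta)/D'_{ii}$. With $\Psi(y)=2y^+-y^-$, we obtain
\[
J_i(\Gamma^{-i}(\beta))=\E\Big[Z_T\int_0^T\frac{\Psi(\phi(\bar X_t))}{D_{ii}(\Gamma_t)}\dd t\Big]+O(1/N).
\]

Let $V_t=N^{-1/2}\sum_{k\ne i}\int_0^te^{t-s}\dd W^k_s$. Until $|\bar X|$ reaches $1$, the process $\sqrt N\bar X$ equals the same sum taken over all $k$. That level is reached with exponentially small probability. Hence $\sqrt N\phi(\bar X_t)-V_t\to0$ in $L^2$, uniformly in $t$. Since $|\psi_t|\le C|\phi(\bar X_t)|$, we also have $Z_T\to1$ in $L^2$.

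By locality, the variables $(\gamma^{k,i}_t)_k$ are independent given $W^i$. Thus $D_{ii}(\Gamma_t)$ is within $N^{-1/2}$ in $L^2$ of $d_t=\E[D_{ii}(\Gamma_t)\mid W^i]\in[1,2]$. As $V_t$ is centered Gaussian and independent of $d_t$,
\[
\sqrt NJ_i(\Gamma^{-i}(\beta))=\int_0^T\E[1/d_t]\,\E\Psi(V_t)\dd t+o(1)\ge\frac12\int_0^T\E V_t^+\dd t+o(1).
\]
The last integral has a positive limit.\qed

\section{Proof of Theorem \ref{thm:limit}}\label{sec:limit}

\subsection{Continuity and verification}

We use two standard facts. First, if probability measures on $I\times E$, with $E$ Polish, have the same first marginal and converge weakly, then integrals converge for all bounded functions that are measurable in $u$ and continuous on $E$ \cite{JM}. Second, a real It\^o process with bounded coefficients and uniformly positive volatility satisfies Krylov's estimate \cite[Chapter 2]{K}:
\begin{equation}\label{eq:krylov}
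\E\int_0^T|f(t,X_t)|\dd t\le C\|f\|_{L^2([0,T]\times\R)}.
\end{equation}

\begin{lemma}\label{lem:cut}
Let $\lambda^n\to\lambda$ in $\PU(I\times\R)$, and let graphons $G_n$ satisfy $\|G_n-G\|_\square\to0$. Then $\WOP([G_n\lambda^n](u),[G\lambda](u))\to0$ in Lebesgue measure on $I$. Moreover, $c(t,\lambda^n)\to c(t,\lambda)$ for every $t$.
\end{lemma}

\begin{proof}
Let $\varphi\in C_b(\R)$, and disintegrate $\lambda^n=\dd v\,\lambda^n_v$. Since $v\mapsto\langle\varphi,\lambda^n_v\rangle$ is bounded by $\|\varphi\|_\infty$,
\[
\int_I\big|\langle\varphi,[G_n\lambda^n](u)-[G\lambda^n](u)\rangle\big|\dd u\le4\|\varphi\|_\infty\|G_n-G\|_\square .
\]
By the first fact above, $\langle\varphi,[G\lambda^n](u)\rangle\to\langle\varphi,[G\lambda](u)\rangle$ for every $u$. Hence $\langle\varphi,[G_n\lambda^n]\rangle\to\langle\varphi,[G\lambda]\rangle$ in $L^1(I)$. Uniform integrability extends this to $\varphi(x)=x^2$.

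Every subsequence has a further one along which, for a.e.\ $u$, convergence holds for $\varphi=1$, $\varphi=x^2$ and a countable dense family in $C_c(\R)$. This implies convergence in $\WOP$, also when the limit has mass zero. For the last assertion, apply \eqref{eq:contract} to the equation defining $c(t,\lambda^n)$, with $c'=c(t,\lambda)$. The right side tends to zero by the first assertion with $G_n=G$, and the first fact.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $a,B$ be bounded Borel functions on $[0,T]\times\R$ with $\inf a>0$. Let $X,X'$ be It\^o processes with the same integrable initial law and with volatilities $\sqrt{2a(t,X_t)}$ and $\sqrt{2a(t,X'_t)}$. Suppose that $X$ has drift $B(t,X_t)$, and that $X'$ has a bounded drift $B'_t\le B(t,X'_t)$. Then $\E g(X'_T)\le\E g(X_T)$.
\end{lemma}

\begin{proof}
By approximation, assume $0\le g'\in C_c^\infty$. For $f\in L^2$, the problem $v_t+av_{xx}+Bv_x=f$, $v(T,\cdot)=0$, has a unique solution in $W_2^{1,2}$. Its norm is at most $C\|f\|_{L^2}$, where $C$ depends only on $T$ and the bounds on $a,B$. This classical one-dimensional fact follows by multiplying by $v_{xx}$, integrating, and using Gronwall's inequality and the method of continuity; compare \cite[Section 3]{DL}.

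Let $v\in g+W^{1,2}_2$ solve the homogeneous equation with $v(T,\cdot)=g$. Let $v^n$ be the solution for mollified coefficients $a_n,B_n$. It is non-decreasing in $x$, by the comparison theorem for Lipschitz SDEs. The difference $v^n-v$ solves the $n$-th equation with right side $(a-a_n)v_{xx}+(B-B_n)v_x$, which tends to zero in $L^2$. Hence $v_x\ge0$ a.e. By \eqref{eq:krylov} and the embedding $W^{1,2}_2\subset C_b$, Dynkin's formula extends to $v$. It gives $\E g(X_T)=\E v(0,X_0)$ and
\[
\E g(X'_T)=\E v(0,X'_0)+\E\int_0^T\big(B'_t-B(t,X'_t)\big)v_x(t,X'_t)\dd t\le\E v(0,X_0).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:verify}
Let $\mu\in\PU(I\times\cC)$ be the law of a weak solution of \eqref{eq:mkv} with the indicator replaced by $\bar\pi(t,U,X_t)$, where $\bar\pi$ is Borel and $\one_{\{\zeta^\mu>0\}}\le\bar\pi\le\one_{\{\zeta^\mu\ge0\}}$. Then $\pi(t,y,y')=\bar\pi(t,y')$ and $\mu$ form a $G$-equilibrium.
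\end{lemma}

\begin{proof}
With $B^\mu=\Theta(\zeta^\mu)$ we have $\bar\pi B^\mu=(B^\mu)^+=\frac12(\zeta^\mu)^+$. Thus $\int\bar\pi B^\mu\dd\mu_t=c(t,\mu_t)$ and $(1+\bar\pi)B^\mu=\zeta^\mu$, which gives \eqref{eq:consistent}. The kernel \eqref{eq:kernel} is bounded and non-positive. So Lemma \ref{lem:compare} applies conditionally on $U$.
\end{proof}

\subsection{Identification of the limit}

We treat both profiles together. In $\mu^N$, replace $\frac1N\delta_{u^j}$ by Lebesgue measure on $I_j^N$. This moves $\mu^N$ by at most $1/N$ in $\mathcal W_2$ and makes its first marginal uniform. For $u\in I^N_j$ we write $j=j(u)$, so that $m^j(\bX_t)=[G^N\mu^N_t](u)$.

\smallskip
\noindent Step 1: Tightness. For each player $j$, choose a deviation within $1/N$ of optimal, with processes $\psi^j,Z^j$ as in \eqref{eq:psi}. Put
\[
A^j=\int_0^\cdot B^j_t\dd t,\qquad V^j=\langle X^j\rangle,\qquad R^j=\int_0^\cdot\Sigma^{j,j}_t\psi^j_t\dd t,\qquad\nu^N=\dd u\,\delta_{(X,Z,A,V,R)^{j(u)}}.
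\]
The paths $A^j,V^j,R^j$ are uniformly Lipschitz. Since the coefficients and the $\psi^j$ are bounded, the mean measures $\E\nu^N$ are tight and have bounded $p$-th moments. Hence $(\nu^N)$ is tight in $\PU(I\times\cC^5)$ \cite[Corollary B.2]{L}. Pass to a subsequence converging in law to $\nu$. Let $(U,X,Z,A,V,R)$ denote the coordinates, and let $\mu$ be the $(U,X)$-marginal of $\nu$.

\smallskip
\noindent Step 2: Asymptotics of the coefficients. In this step, convergence is in $\dd t\,\dd u\,\dd\PP$-measure, with $j=j(u)$. By Lemma \ref{lem:cut} and a subsequence argument,
\[
\int_I1\wedge\WOP([G^N\lambda](u),[G\lambda](u))\dd u\longrightarrow0
\]
uniformly for $\lambda$ in compact sets. By tightness, $\WOP(m^j(\bX_t),[G\mu^N_t](u))\to0$. The same holds for $\hat m^j$.

Let $\tilde z^j_t=(Y^j_t,\bar m^j_t,\bar c_t)$ for $\Pi^N$, and $\tilde z^j_t=(X^j_t,\hat m^j(\bX_t),\hat c_t)$ for $\widehat\Pi^N$. Then
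\begin{equation}\label{eq:z}
\mathcal E_t\to0,\qquad\mathrm{dist}\big(\tilde z^j_t,z^{\mu^N}(t,u,X^j_t)\big)\to0 .
\end{equation}
For $\mathcal E_t$ and the first two coordinates, this follows from the preceding paragraph, together with \eqref{eq:coupling} and \eqref{eq:emp} in the case of $\Pi^N$. For the third coordinate it then follows from \eqref{eq:contract}. Lemmas \ref{lem:dev} and \ref{lem:signal} and \eqref{eq:Sigma} now give
\begin{equation}\label{eq:asym}
B^j_t-\Theta(\zeta^j_t)\to0,\qquad(\psi^j_t)^+\to0,\qquad\frac{\dd V^j_t}{\dd t}-\frac{\sigma^{\mu^N}(t,u,X^j_t)^2}{(1+\pi^j_t)^2}\to0 .
\end{equation}

\smallskip
\noindent Step 3: The characteristics. For $z=(x,m,c)\in\mathcal Z$ and $k\ge1$, define
\[
\underline h_k(t,z)=1\wedge k\,\mathrm{dist}(z,O_t),\qquad\overline h_k(t,z)=h_k(b(t,x,m)+c).
\]
These maps are Lipschitz in $z$. They are Borel, because $O_t$ is open and $\mathcal Z$ is separable. For $N\ge k$,
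\begin{equation}\label{eq:sandwich}
\underline h_k(t,\tilde z^j_t)\le\pi^j_t\le\overline h_k(t,\tilde z^j_t).
\end{equation}

Let $f(t,z)$ be bounded, Borel and uniformly Lipschitz in $z$, and let $S$ be one of $A,V,R$. By Lemma \ref{lem:cut} and the first standard fact, the functionals
\[
\nu\longmapsto\int1\wedge\Big(S_t-S_s-\int_s^tf\big(r,z^\mu(r,U,X_r)\big)\dd r\Big)^{\pm}\dd\nu
\]
are continuous on $\PU(I\times\cC^5)$, where $\mu$ denotes the marginal of the argument. If such a functional tends to zero in probability along $\nu^N$, it vanishes almost surely at the limit.

Apply this for rational $s<t$, using \eqref{eq:z}--\eqref{eq:sandwich}. Almost surely, the following hold $\nu$-a.s.: the path $R$ is non-increasing, $A=\int_0^\cdot\Theta(\zeta^\mu)\dd t$, and for all $k$,
\[
\frac{(\sigma^\mu)^2}{(1+\overline h_k(t,z^\mu))^2}\le\frac{\dd V_t}{\dd t}\le\frac{(\sigma^\mu)^2}{(1+\underline h_k(t,z^\mu))^2}\qquad\text{for a.e. }t .
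\]
Here the functions are evaluated at $(t,U,X_t)$. Letting $k\to\infty$, we find $\dd V_t=(\sigma^\mu)^2(1+\pi_t)^{-2}\dd t$ for a progressive process $\pi$ with
\begin{equation}\label{eq:pi}
\one_{\{\zeta^\mu>0\}}\le\one_{\{z^\mu\notin\overline{O_t}\}}\le\pi_t\le\one_{\{\zeta^\mu\ge0\}}.
\end{equation}

\smallskip
\noindent Step 4: The martingales. Put $\mathsf M=X-X_0-A$, and let $\mathsf N$ be one of
\[
\mathsf M,\qquad\mathsf M^2-V,\qquad Z,\qquad Z(\mathsf M-R).
\]
By It\^o's formula, $\mathsf N^j-\mathsf N^j_0$ is a sum of stochastic integrals against $\mathsf M^j$ and $W^j$, with integrands bounded in every $L^q$. For $j\ne k$, the brackets $\langle\mathsf M^j,\mathsf M^k\rangle$ and $\langle\mathsf M^j,W^k\rangle$ have densities $O(1/N)$, by \eqref{eq:Sigma}. So, for every bounded continuous function $\Phi$ of the label and of the paths up to time $s$,
\[
\E\Big|\int(\mathsf N_t-\mathsf N_s)\Phi\,\dd\nu^N\Big|^2\le\frac{C_\Phi}N .
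\]
The integrand is continuous with quadratic growth, so the integral is a $\mathcal W_2$-continuous function of the measure. Using countably many $(s,t,\Phi)$, we conclude that almost surely all four processes are $\nu$-martingales. In particular, under $\nu$ the process $X$ has drift $\Theta(\zeta^\mu)$ and volatility $\sigma^\mu/(1+\pi_t)$.

\smallskip
\noindent Step 5: Proof of (i). We use the mimicking theorem \cite[Corollary 3.7]{BS}. It states that an It\^o process with integrable characteristics has the same time marginals as some weak solution of the SDE whose drift and diffusion matrix are the conditional expectations of its own, given the current state. Apply it to $(U,X)$ under $\nu$, and define $\bar\pi$ by
\[
(1+\bar\pi(t,U,X_t))^{-2}=\E^\nu\big[(1+\pi_t)^{-2}\,\big|\,U,X_t\big].
\]
By \eqref{eq:pi}, we may choose $\one_{\{\zeta^\mu>0\}}\le\bar\pi\le\one_{\{\zeta^\mu\ge0\}}$. The maps $\zeta^\mu$ and $\sigma^\mu$ depend only on the marginals of $\mu$. Hence Lemma \ref{lem:verify} applies to the mimicking solution, which proves (i).

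\smallskip
\noindent Step 6: Proof of (ii). By Assumption \ref{ass:level} and \eqref{eq:krylov}, applied conditionally on $U$, we have $z^\mu(t,U,X_t)\notin\partial O_t$, $\dd t\otimes\nu$-a.e. Then \eqref{eq:pi} gives $\pi_t=\one_{\{\zeta^\mu\ge0\}}$. So $\mu$ solves \eqref{eq:mkv}, and it yields a $G$-equilibrium by Lemma \ref{lem:verify}.

Since $Z$ is a non-negative $\nu$-martingale with $Z_0=1$, the measure $\nu'=Z_T\nu$ is a probability that gives $(U,X_0)$ the same law as $\nu$. By Step 4, $\mathsf M-R$ is a $\nu'$-martingale. Its quadratic variation is $V$, since $\nu'\ll\nu$. Under $\nu'$, therefore, $X$ has the same volatility function as under $\nu$, and bounded drift
\[
\Theta(\zeta^\mu)+\frac{\dd R_t}{\dd t}\le\Theta(\zeta^\mu).
\]
Lemma \ref{lem:compare}, applied conditionally on $U$, shows that $\int(Z_T-1)g(X_T)\dd\nu\le0$ almost surely. By Lemma \ref{lem:dev} and the choice of the deviations,
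\[
\frac1N\sum_j\epsilon^j(\widehat\Pi^N)\le\E\int(Z_T-1)g(X_T)\dd\nu^N+CN^{-1/2}.
\]
The integrals on the right converge in law, and they are bounded in $L^2$ because $p>2$. Their expectations therefore converge to a non-positive limit. Every subsequence has a further subsequence to which this argument applies, and $\epsilon^j\ge0$. This proves (ii).\qed

\end{document}
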